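\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\col}{\operatorname{col}}
\allowdisplaybreaks

\begin{document}
\title{Separation of Distributed Observers and Controllers for Linear Systems: A Short Small-Gain Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the separation principle of Cao and Yin for a linear time-invariant plant and a network of adaptive unknown-input observers. Suppose that the graph is undirected and connected, the locally reconstructible subspaces span the state space, and there is no disturbance. The principle says that any stabilizing linear state feedback still stabilizes when each controller uses the estimate of an arbitrary observer node, with vanishing estimation errors and bounded adaptive gains. We bound the integrated estimation error linearly by the peak of the state, and the peak of the state by the square root of the integrated error. Both are therefore finite, and no closed-loop Lyapunov function is needed. Under the same network assumptions, the argument also gives their theorems on estimation with bounded inputs, tracking with bounded references and, after one more inequality, ideal sliding mode control with bounded matched disturbances. Their practical stability theorem for adaptation with leakage is reproved by a shortened form of their Lyapunov argument.
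\end{abstract}

\begin{IEEEkeywords}
Separation principle, distributed state estimation, unknown inputs, adaptive gains, small gain, sliding mode.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Classical Separation}
Let the plant $\dot x=Ax+Bu$, $y=Cx$ be controlled by $u=K\hat x$, where $\hat x$ comes from a Luenberger observer with injection gain $H$. With $e=\hat x-x$, the closed loop is
\begin{equation*}
\dot x=(A+BK)x+BKe,\qquad \dot e=(A+HC)e.
\end{equation*}
When both system matrices are Hurwitz, stability follows from two independent statements: the observer makes $e$ small, and the controller makes $x$ small whenever $e$ is small. Thus the proof separates, just as the design does.

\subsection{Distributed Separation}
In a network, an observer node sees only some outputs and some inputs. The remaining inputs disturb its estimate. Under feedback they depend on $x$ and $e$, so the cascade above becomes a loop.

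Cao and Yin \cite{CY} showed that the design can nevertheless be separated. Their observer nodes combine a local unknown-input observer with a linear and a discontinuous consensus term, each with an adaptive gain. The estimates converge when the unavailable inputs are bounded \cite[Theorem~1]{CY}. Their main result \cite[Theorem~3]{CY} says that these estimates may replace the state in any stabilizing linear feedback. The obstacle is a circularity: the observer theorem needs bounded inputs, while a bound on the inputs needs control of the estimation error.

\subsection{Earlier Work}
\subsubsection{Distributed observers and controllers}
The local observers of \cite{CY} follow Sundaram and Hadjicostis \cite{SH}. Adaptive consensus on locally undetectable subspaces appears in Kim, Lee and Shim \cite{KLS}. Adaptive discontinuous consensus against a bounded unknown input appears in Li, Liu, Ren and Xie \cite{LLRX}. The sequel \cite{CY2} quotes the estimation theorem of \cite{CY} and applies it to multi-agent systems. Zhao et al.\ study estimation with constant coupling gains in \cite{Z1}. In \cite{Z2} they prove closed-loop stability by a Schur complement, allowing the locally lost subspaces to intersect. Their consensus gain is constant and is chosen above a threshold that depends on the family of feedback gains, so that result does not cover the adaptive design. We know of no proof of \cite[Theorem~3]{CY} other than the original one.

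\subsubsection{High-gain adaptive control}
For the scalar system $\dot e=(a-\gamma)e$, $\dot\gamma=e^2$, integration gives
\begin{equation}\label{scalar}
e^2+\gamma^2=2a\gamma+\text{const}.
\end{equation}
The left side is quadratic in $\gamma$ and the right side is linear, so $\gamma$ is bounded. This way of bounding an adaptive gain is classical; see Nussbaum \cite{Nu} and Willems and Byrnes \cite{WB}. Adaptive diagonal gain matrices are treated by matrix measures in \cite{SRLR}.

\subsection{Sources of Length in the Original Proof}
The proof of \cite[Theorem~3]{CY} breaks the circularity by analyzing the plant, the observers and the gains together.
\begin{itemize}
\item The error dynamics are rewritten in consensus coordinates, which brings in the inverse of a compressed Laplacian.
\item One Lyapunov function is formed from the state, the transformed errors and the distances of the gains from target values.
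\item Five applications of Young's inequality determine a target value that dominates all cross terms. Barbalat's lemma then gives convergence.
\item The Lyapunov calculation is done for the observer and again for the closed loop, where it is written for one controller per observer node. The tracking and ideal sliding mode theorems need further variants, which are omitted there.
\end{itemize}

\subsection{A Proof by Separation}
We estimate the two halves of the loop separately. Put $J(t)=\int_0^t(\|e\|+\|e\|^2)$, and let $X(t)$ be the maximum of $\|x\|$ on $[0,t]$. The observer and the controller give, respectively,
\begin{equation}\label{two}
J\le\kappa(1+X),\qquad X\le\kappa\bigl(1+\sqrt J\bigr),
\end{equation}
with $\kappa$ independent of $t$. Hence $J$ and $X$ are bounded, however large $\kappa$ is. This explains why the observer needs no knowledge of the feedback gains.

The second inequality is Cauchy--Schwarz. The first comes from a network version of \eqref{scalar}, Lemma~\ref{key}, which mentions no controller. The four steps listed above are no longer needed, and one closed-loop argument serves for stabilization, tracking and ideal sliding mode control.

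The designs and the results reproved here belong to \cite{CY}. The tools are known: the device \eqref{scalar}, the disagreement function of \cite{OM}, and small-gain reasoning with nonlinear gains as in \cite{JTP}. Our contribution is Lemma~\ref{key} and the reduction to \eqref{two}.

\section{Preliminaries}
\subsection{Notation}
Norms are Euclidean, and $\col$ stacks vectors. The letter $c$ denotes positive constants that depend only on the constant matrices of the plant and the design, the graph, and the disturbance bound and leakage coefficients introduced below. The letter $\kappa$ denotes positive constants that may also depend on initial values, tuning parameters and bounds on references. Both may change from line to line. Neither depends on time or on the number $M$ in Lemma~\ref{key}.

\subsection{Problem Formulation}
The plant has $N_c$ controller nodes and a disturbance $v$:
\begin{equation}\label{plant}
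\dot x=Ax+Bu+B_vv,\qquad Bu=\sum_{\iota=1}^{N_c}B^\iota u^\iota,
\end{equation}
where $x\in\mathbb R^n$ and $B=[B^1\ \cdots\ B^{N_c}]\tilde B$ for some $\tilde B$. External signals are locally integrable on $[0,\infty)$. Observer node $i\in\{1,\dots,N\}$ knows $y_i=C_ix$, with $C_i$ of full row rank, and a part $u_i$ of the control input. We write
\begin{equation*}
Bu+B_vv=B_iu_i+B_{-i}u_{-i}.
\end{equation*}
The part $u_i$ may be any fixed linear function of $\col(u^\iota)$, so
\begin{equation}\label{part}
\|B_{-i}u_{-i}\|\le c\Bigl(\|v\|+\sum_\iota\|u^\iota\|\Bigr).
\end{equation}
Node $i$ produces an estimate $\hat x_i$. Set $e_i=\hat x_i-x$ and $e=\col(e_i)$.

\begin{problem}
Show that $e\to0$ when every $u_{-i}$ is bounded.
\end{problem}
\begin{problem}
For $v\equiv0$, show that the estimates may replace $x$ in a stabilizing linear feedback.
\end{problem}
\begin{problem}
For bounded matched $v$, show the same for sliding mode feedback.
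\end{problem}

\subsection{Communication Links}
Controller $\iota$ reads the estimate of node $i(\iota)$. The assignment $\iota\mapsto i(\iota)$ is arbitrary. The observer nodes exchange estimates over an undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $\mathcal L$. With $L=\mathcal L\otimes I_n$, their disagreement is
\begin{equation}\label{W}
W=\tfrac12e^\top Le=\tfrac14\sum_{i,j}a_{ij}\|e_i-e_j\|^2.
\end{equation}

\subsection{Design Data and Solutions}
Node $i$ is specified by an orthogonal matrix $[T_{id}\ T_{iu}]$ and matrices $E_i,F_i,G_i$ such that $S_i:=T_{id}^\top-G_iC_i$ satisfies
\begin{equation}\label{data}
S_iB_{-i}=0,\qquad S_iA=E_iS_i+F_iC_i,
\end{equation}
and either $E_i$ is Hurwitz or $S_i,E_i,F_i$ all vanish. These are the conditions defining the observer of \cite{CY}; see also \cite[Eq.~(4)]{CY2}. The second alternative is always available, with $G_i=(C_iC_i^\top)^{-1/2}$. In \cite{CY} the data are chosen to maximize the rank of $T_{id}$. We allow any choice that meets Assumption~\ref{span} below.

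Let $h(\omega)=\omega/\|\omega\|$ for $\omega\ne0$, and let $h(0)$ be any vector of the closed unit ball. Then $\|h(\omega)\|\le1$ and $\omega^\top h(\omega)=\|\omega\|$. Solutions are locally absolutely continuous and satisfy the equations almost everywhere. This includes Filippov solutions and solutions with $h(0)=0$.

We use the standard existence theorem \cite[\S7]{Fi}. Suppose that the right side of a differential inclusion has nonempty compact convex values, is measurable in time and upper semicontinuous in the state, and is locally bounded by an integrable function of time. Then local solutions exist, and a solution that is bounded on a finite interval extends beyond it. The systems below are of this kind. All statements concern every maximal solution, whose interval of existence is denoted by $[0,T)$.

\subsection{Main Assumptions}
\begin{assu}\label{conn}
The graph is connected.
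\end{assu}
\begin{assu}\label{span}
Collective strong detectability holds, that is, $\sum_i\operatorname{Im}T_{id}=\mathbb R^n$.
\end{assu}
\begin{assu}\label{vb}
There is $\bar v$ with $\|v(t)\|\le\bar v$ for all $t$.
\end{assu}
\begin{assu}\label{match}
There is $X_v$ with $B_v=BX_v$.
\end{assu}
All four are taken from \cite{CY}. Stabilizability is not listed because the control theorems start from a stabilizing gain.

\section{Distributed State Estimation}\label{sec:obs}
The observer of \cite{CY} is
\begin{subequations}\label{obs}
\begin{align}
\dot z_i&=\bar E_iz_i+\bar F_iy_i+\bar B_iu_i-T_{iu}\eta_i,\\
\hat x_i&=z_i+\bar G_iy_i,\qquad z_i(0)=0,\\
\eta_i&=\gamma_i\varepsilon_i+\gamma_{is}h(\varepsilon_i),\\
\varepsilon_i&=T_{iu}^\top\sum_ja_{ij}(\hat x_i-\hat x_j)=T_{iu}^\top(Le)_i,
\end{align}
\end{subequations}
where
\begin{align*}
\bar E_i&=T_{id}E_iT_{id}^\top+T_{iu}T_{iu}^\top A,&\bar G_i&=T_{id}G_i,\\
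\bar F_i&=T_{id}F_i+T_{iu}T_{iu}^\top A\bar G_i,&\bar B_i&=(I-\bar G_iC_i)B_i.
\end{align*}
The gains obey
\begin{equation}\label{adapt}
\dot\gamma_i=\phi_i\|\varepsilon_i\|^2,\qquad\dot\gamma_{is}=\phi_{is}\|\varepsilon_i\|,
\end{equation}
with arbitrary positive step sizes and initial values.

Put $d_i=T_{id}^\top e_i$ and $w_i=T_{iu}^\top B_{-i}u_{-i}$. Let $d,w,\varepsilon$ be the stacked vectors, and let
\begin{equation*}
D=\sum_i\varepsilon_i^\top\eta_i=\sum_i\bigl(\gamma_i\|\varepsilon_i\|^2+\gamma_{is}\|\varepsilon_i\|\bigr).
\end{equation*}
The first lemma does not use the adaptive laws.

\begin{lemma}\label{basic}
Under Assumptions~\ref{conn} and~\ref{span}, the vector $d$ does not depend on the inputs or the gains, and it decays exponentially. Moreover,
\begin{align}
\dot e_i&=\bar E_ie_i-T_{iu}(w_i+\eta_i),\label{err}\\
\|e\|&\le c(\|d\|+\|\varepsilon\|),\label{norm}\\
\dot W+D&\le c\|e\|(\|e\|+\|w\|).\label{energy}
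\end{align}
\end{lemma}

The second lemma is the main estimate. It concerns
\begin{equation*}
J(t)=\int_0^t\bigl(\|e\|+\|e\|^2\bigr)\,\mathrm d\tau,\qquad g=1+\sum_i(\gamma_i+\gamma_{is}).
\end{equation*}

\begin{lemma}\label{key}
Consider \eqref{obs} and \eqref{adapt} under Assumptions~\ref{conn} and~\ref{span}, and the following condition with a number $M\ge1$:
\begin{equation}\label{M}
\|w\|\le M(1+\|e\|).
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{M} holds on $[0,t]$, then $g(t)+J(t)\le\kappa M$, where $\kappa$ is independent of $t$, $M$ and the inputs.
\item[(b)] If \eqref{M} holds on $[0,T)$ and $x$ is bounded on bounded subsets of $[0,T)$, then $T=\infty$, the gains are bounded, and $e\to0$.
\end{enumerate}
\end{lemma}
The lemmas are proved in Sections~\ref{pf:basic} and~\ref{pf:key}. Part~(b) contains the estimation theorem as the case of bounded $w$, since a linear plant with locally integrable input has no finite escape time.

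\begin{thm}[{\cite[Theorem~1]{CY}}]\label{est}
Let Assumptions~\ref{conn} and~\ref{span} hold, and let every $u_{-i}$ be bounded. Then the observer \eqref{obs}, \eqref{adapt} has bounded gains, and $\hat x_i-x\to0$ for every $i$.
\end{thm}

\begin{rem}
The multi-agent result \cite[Theorem~2]{CY} is a special case. For agents $(\breve A_i,\breve B_i,\breve C_i)$ with $\breve A_i+\breve L_i\breve C_i$ Hurwitz, let $T_{id}^\top$ select the state of agent $i$, and take $E_i=\breve A_i+\breve L_i\breve C_i$, $F_i=-\breve L_i$, $G_i=0$.
\end{rem}

\section{Observer-Based Linear Feedback Control}
Write $A_K=A+\sum_\iota B^\iota K^\iota$. The state feedback $u^\iota=K^\iota x$ stabilizes the undisturbed plant exactly when $A_K$ is Hurwitz. We replace it by
\begin{equation}\label{ctrl}
u^\iota=K^\iota\hat x_{i(\iota)}+r^\iota,
\end{equation}
where $r^\iota$ is bounded. The term $r^\iota$ may be an external reference or the fixed-gain switching term of Section~\ref{sec:sm}. The following is the main theorem.

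\begin{thm}[{Separation; cf.\ \cite[Theorems~3 and~4]{CY}}]\label{main}
Let Assumptions~\ref{conn}--\ref{vb} hold, let $A_K$ be Hurwitz, and let every $r^\iota$ be bounded. Then every maximal solution of \eqref{plant}, \eqref{obs}, \eqref{adapt}, \eqref{ctrl} exists for all $t\ge0$ and has these properties.
\begin{enumerate}
\item[(a)] The state and the adaptive gains are bounded, and $e\to0$.
\item[(b)] If $v\equiv0$, then $x-x_r\to0$ for every solution of $\dot x_r=A_Kx_r+\sum_\iota B^\iota r^\iota$.
\item[(c)] If $v\equiv0$ and all $r^\iota\equiv0$, then $x\to0$.
\end{enumerate}
\end{thm}
The proof is in Section~\ref{pf:main}. Parts (a) and (c) give \cite[Theorem~3]{CY}, and parts (a) and (b) give \cite[Theorem~4]{CY}.

\section{Observer-Based Sliding Mode Control}\label{sec:sm}
Let $K^\iota$ and $P$ satisfy
\begin{equation}\label{lyap}
P=P^\top>0,\qquad A_K^\top P+PA_K<0.
\end{equation}
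Set $b=\bar v\|\tilde BX_v\|$ and $s^\iota=(B^\iota)^\top P\hat x_{i(\iota)}$. The two sliding mode laws of \cite{CY} are
\begin{equation}\label{sm}
u^\iota=K^\iota\hat x_{i(\iota)}-\beta^\iota h^\iota_\epsilon(s^\iota),
\end{equation}
where $h^\iota_0=h$ is the ideal switch and, for $\epsilon>0$,
\begin{equation*}
h^\iota_\epsilon(\omega)=\frac{\beta^\iota\omega}{\max\{\beta^\iota\|\omega\|,\epsilon\}}
\end{equation*}
is a boundary layer approximation of the kind used in \cite{CL}.

\begin{thm}[{\cite[Theorem~5]{CY}}]\label{ideal}
Let Assumptions~\ref{conn}--\ref{match} and \eqref{lyap} hold. Use the observer \eqref{obs}, \eqref{adapt} and the law \eqref{sm} with $\epsilon=0$ and constants $\beta^\iota\ge b$. Then $x\to0$, $e\to0$, and the adaptive gains are bounded.
\end{thm}

When $\bar v$ is unknown, \cite{CY} adapts all gains with leakage:
\begin{subequations}\label{leak}
\begin{align}
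\dot\beta^\iota&=-\sigma^\iota\beta^\iota+\phi^\iota\|s^\iota\|,\\
\dot\gamma_i&=-\sigma_i\gamma_i+\phi_i\|\varepsilon_i\|^2,\\
\dot\gamma_{is}&=-\sigma_{is}\gamma_{is}+\phi_{is}\|\varepsilon_i\|.
\end{align}
\end{subequations}
All coefficients and initial values are positive, so the gains stay positive. Put $\Phi=1+\max_\iota\phi^\iota$ and
\begin{equation*}
R=\epsilon+\sum_\iota\frac1{\phi^\iota}+\sum_i\Bigl(\frac1{\phi_{is}}+\frac{\Phi^2}{\phi_i}\Bigr).
\end{equation*}

\begin{thm}[{\cite[Theorem~6]{CY}}]\label{leaky}
Let Assumptions~\ref{conn}--\ref{match} and \eqref{lyap} hold. Use \eqref{obs}, \eqref{sm} and \eqref{leak} with $\epsilon>0$. Then all gains are bounded and, for some $\mu>0$ and all $t\ge0$,
\begin{equation}\label{res}
\|x(t)\|^2+\|e(t)\|^2\le cR+\kappa\exp(-\mu t),
\end{equation}
where $c$ is independent of $\epsilon$, the step sizes and the initial values. Thus $(x,e)$ converges exponentially to a ball about the origin. The ball becomes arbitrarily small if one takes $\epsilon$ small, $\phi^\iota$ and $\phi_{is}$ large, and then $\phi_i$ large.
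\end{thm}
The proofs are in Sections~\ref{pf:ideal} and~\ref{pf:leaky}.

\begin{rem}
The same order of tuning is implicit in \cite{CY}. The residual level there contains the terms $\sigma_i(\gamma^*)^2/\phi_i$, and the target value $\gamma^*$ grows linearly with $\max_\iota\phi^\iota/\sigma^\iota$.
\end{rem}

\section{Conclusion}
For a connected undirected network with collective strong detectability, the separation principle of Cao and Yin follows from a linear bound for the observer and a square-root bound for the controlled plant. Bounded terms added to the control change only the constants, so tracking and ideal sliding mode control need no new analysis of the observer. A joint Lyapunov function is used only for adaptation with leakage, where the gains are no longer monotone. Symmetry of the Laplacian is used in \eqref{energy}, and an extension to directed graphs would need a substitute for that inequality.

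\section{Appendix}
\subsection{Proof of Lemma~\ref{basic}}\label{pf:basic}
The error equation is the one found in \cite{CY}. We have $d_i=T_{id}^\top z_i-S_ix$ and $T_{iu}^\top e_i=T_{iu}^\top(z_i-x)$. On differentiating, the terms in $u_i$ cancel, and \eqref{data} gives
\begin{align*}
\dot d_i&=E_iT_{id}^\top z_i+(F_iC_i-S_iA)x=E_id_i,\\
T_{iu}^\top\dot e_i&=T_{iu}^\top A(\hat x_i-x)-w_i-\eta_i.
\end{align*}
These are the two components of \eqref{err}. Either $E_i$ is Hurwitz or $d_i(0)=-S_ix(0)=0$, which proves the claim about $d$.

Inequality \eqref{norm} says that the linear map $e\mapsto(d,\varepsilon)$ is injective; this is the kernel argument of \cite{KLS}. If $d=0$ and $\varepsilon=0$, then $e_i=T_{iu}T_{iu}^\top e_i$, so $2W=\sum_ie_i^\top T_{iu}\varepsilon_i=0$. By \eqref{W} and connectedness, all $e_i$ are equal. Their common value is orthogonal to every $\operatorname{Im}T_{id}$, so it is zero.

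Finally, $L$ is symmetric, so \eqref{err} gives
\begin{equation*}
\dot W=\sum_i(Le)_i^\top\dot e_i=\sum_i(Le)_i^\top\bar E_ie_i-\varepsilon^\top w-D.
\end{equation*}
Since $\|\varepsilon\|\le\|Le\|\le c\|e\|$, this proves \eqref{energy}.\hfill$\square$

\subsection{Proof of Lemma~\ref{key}}\label{pf:key}
(a) By \eqref{norm} and \eqref{adapt}, $\dot J\le c(\|d\|+\|d\|^2)+\kappa\dot g$. Since $d$ decays exponentially and $g\ge1$,
\begin{equation}\label{Jg}
J(t)\le\kappa g(t).
\end{equation}
By \eqref{adapt}, $D$ is an exact derivative. Inequalities \eqref{energy} and \eqref{M} therefore give, on $[0,t]$,
\begin{equation*}
\frac{\mathrm d}{\mathrm d\tau}\Bigl[W+\sum_i\Bigl(\frac{\gamma_i^2}{2\phi_i}+\frac{\gamma_{is}^2}{2\phi_{is}}\Bigr)\Bigr]\le cM\dot J.
\end{equation*}
Integrate, drop $W(t)\ge0$, and use \eqref{Jg}:
\begin{equation*}
g(t)^2\le\kappa\bigl(1+MJ(t)\bigr)\le\kappa Mg(t).
\end{equation*}
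Hence $g(t)\le\kappa M$, and \eqref{Jg} gives the same bound for $J(t)$.

(b) By (a), $g$ and $J$ are bounded on $[0,T)$. Then \eqref{err} and \eqref{M} give $\|\dot e\|\le\kappa M(1+\|e\|)$, so
\begin{equation*}
\Bigl|\frac{\mathrm d}{\mathrm dt}\|e\|^2\Bigr|\le\kappa M\dot J.
\end{equation*}
The right side is integrable, so $\|e\|^2$ is bounded and has a limit at $T$. If $T$ were finite, then $x$, $e$, the gains and hence all $z_i$ would be bounded, and the solution would extend. Thus $T=\infty$. The limit is zero because $J$ is bounded.\hfill$\square$

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}
Under \eqref{ctrl}, the plant is
\begin{equation}\label{loop}
\dot x=A_Kx+\sum_\iota B^\iota\bigl(K^\iota e_{i(\iota)}+r^\iota\bigr)+B_vv.
\end{equation}
Fix $t<T$. Since $\exp(A_K\tau)$ decays exponentially and $r^\iota,v$ are bounded, variation of constants and Cauchy--Schwarz give
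\begin{equation}\label{root}
\max_{[0,t]}\|x\|\le\kappa\bigl(1+\sqrt{J(t)}\bigr).
\end{equation}
By \eqref{part} and \eqref{ctrl}, $\|w\|\le\kappa(1+\|x\|+\|e\|)$. Thus \eqref{M} holds on $[0,t]$ with $M=\kappa(1+\sqrt{J(t)})$, and Lemma~\ref{key}(a) yields
\begin{equation*}
J(t)\le\kappa\bigl(1+\sqrt{J(t)}\bigr).
\end{equation*}
As $\kappa$ is independent of $t$, the function $J$ is bounded on $[0,T)$. By \eqref{root} so is $x$, and one $M$ serves on all of $[0,T)$. Lemma~\ref{key}(b) now gives $T=\infty$ and part (a).

If $v\equiv0$, then $x-x_r$ solves a linear equation with Hurwitz matrix $A_K$ and forcing $\sum_\iota B^\iota K^\iota e_{i(\iota)}\to0$. This proves (b), and (c) is the case $x_r\equiv0$.\hfill$\square$

\begin{rem}
It is noted in \cite{CY} that stabilization with $v\equiv0$ and $r^\iota\equiv0$ also holds when $\gamma_{is}\equiv0$. To see this, let $J_2=\int_0^t\|e\|^2$. As in \eqref{Jg}, $J_2\le\kappa g$. By \eqref{loop}, $\int_0^t\|x\|^2\le\kappa(1+J_2)$, and now $\|w\|\le c(\|x\|+\|e\|)$. Integrating \eqref{energy} gives $g^2\le\kappa g$. Hence $x,e,\dot x,\dot e$ are square integrable, so $x$ and $e$ are bounded, exist for all time and tend to zero.
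\end{rem}

\subsection{Proof of Theorem~\ref{ideal}}\label{pf:ideal}
We first derive an inequality valid for both laws \eqref{sm}. Assumptions~\ref{vb} and~\ref{match} give $B_vv=\sum_\iota B^\iota v^\iota$, where $\col(v^\iota)=\tilde BX_vv$ and $\|v^\iota\|\le b$. With $f^\iota=v^\iota-\beta^\iota h^\iota_\epsilon(s^\iota)$,
\begin{gather*}
\dot x=A_Kx+\sum_\iota B^\iota\bigl(K^\iota e_{i(\iota)}+f^\iota\bigr),\\
\|f^\iota\|\le b+\beta^\iota,\qquad(s^\iota)^\top f^\iota\le(b-\beta^\iota)\|s^\iota\|+\epsilon.
\end{gather*}
The last inequality is immediate when $\beta^\iota\|s^\iota\|>\epsilon$. Otherwise it follows from $(s^\iota)^\top h^\iota_\epsilon(s^\iota)\ge0$.

Let $V=\frac12x^\top Px$ and $\beta=\col(\beta^\iota)$. By \eqref{lyap}, there is $\alpha>0$ with $x^\top PA_Kx\le-2\alpha V$. Substituting $(B^\iota)^\top Px=s^\iota-(B^\iota)^\top Pe_{i(\iota)}$ in the terms containing $f^\iota$ gives
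\begin{align}
\dot V\le{}&-2\alpha V+c\|e\|(1+\|x\|+\|\beta\|)\nonumber\\
&+\sum_\iota(b-\beta^\iota)\|s^\iota\|+N_c\epsilon.\label{V}
\end{align}

In Theorem~\ref{ideal}, $A_K$ is Hurwitz and $r^\iota=-\beta^\iota h(s^\iota)$ is bounded. By Theorem~\ref{main}(a), the solution is global, $x$ and the gains are bounded, and $e\to0$. Since $\epsilon=0$ and $\beta^\iota\ge b$, inequality \eqref{V} reduces to $\dot V\le-2\alpha V+\kappa\|e\|$. Hence $V\to0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{leaky}}\label{pf:leaky}
We add the two inequalities already proved and finish, as \cite{CY} does, with the usual calculation for leakage \cite{IK}.

By \eqref{part} and \eqref{sm}, $\|w\|\le c(1+\|x\|+\|e\|+\|\beta\|)$. Young's inequality gives
\begin{equation*}
c\|e\|(\|x\|+\|\beta\|)\le\alpha V+Z+c\Phi\|e\|^2,
\end{equation*}
where $Z=\sum_\iota\sigma^\iota(\beta^\iota)^2/(2\phi^\iota)$. Let $U=V+W$. Adding \eqref{energy} to \eqref{V} and using $\alpha W\le c\|e\|^2$, we obtain
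\begin{align*}
\dot U+\alpha U\le{}&c(\|e\|+\Phi\|e\|^2)-D\\
&+\sum_\iota(b-\beta^\iota)\|s^\iota\|+Z+N_c\epsilon.
\end{align*}
By \eqref{norm}, the first term on the right is at most
\begin{equation*}
c_0\sum_i\bigl(\|\varepsilon_i\|+\Phi\|\varepsilon_i\|^2\bigr)+\rho(t),
\end{equation*}
where $c_0$ is a fixed constant of type $c$ and $\rho=c_0(\|d\|+\Phi\|d\|^2)$ decays exponentially.

Write each law in \eqref{leak} as $\dot k=-\sigma_kk+\phi_kq_k$. Set $k^*=b$, $c_0\Phi$, $c_0$ for $k=\beta^\iota$, $\gamma_i$, $\gamma_{is}$, respectively. With $k$ running over all gains, we have shown
\begin{equation*}
\dot U+\alpha U\le\sum_k(k^*-k)q_k+Z+N_c\epsilon+\rho.
\end{equation*}
The function $Q_k=(k-k^*)^2/(2\phi_k)$ satisfies
\begin{equation*}
\dot Q_k+\sigma_kQ_k=(k-k^*)q_k+\frac{\sigma_k}{2\phi_k}\bigl((k^*)^2-k^2\bigr).
\end{equation*}
On adding, the terms in $q_k$ cancel, and the terms in $-(\beta^\iota)^2$ cancel $Z$. Thus $Y=U+\sum_kQ_k$ and $\sigma=\min\{\alpha,\min_k\sigma_k\}$ satisfy
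\begin{equation*}
\dot Y+\sigma Y\le N_c\epsilon+\sum_k\frac{\sigma_k(k^*)^2}{2\phi_k}+\rho\le cR+\rho.
\end{equation*}
Hence $Y\le cR+\kappa\exp(-\mu t)$ on $[0,T)$ for every small enough $\mu>0$. In particular, the gains are bounded. Finally, $\|\varepsilon\|^2\le\|Le\|^2\le2\|L\|W$ and \eqref{norm} give
\begin{equation*}
\|x\|^2+\|e\|^2\le c(Y+\|d\|^2).
\end{equation*}
The solution is therefore bounded, $T=\infty$, and \eqref{res} holds.\hfill$\square$

\end{document}
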